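# Tight Space Bounds for Directional Variance Queries in the Sliding Window Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the space needed to estimate $\|A_Wx\|^2$ within a factor $1\pm\eta$ for $q$ directions $x\in\mathbb R^d$, where $A_W$ holds the last $W$ rows of a stream. Upadhyay and Upadhyay proposed a private algorithm for this task with space nearly linear in $d$. We show that the feasibility of such a bound depends on when the directions become known. A single direction revealed at the end forces $\Omega(d^2\log W)$ bits, even without privacy. For directions announced in advance, the worst-case space is, up to factors polylogarithmic in $W$,
$$F(d,q,\eta)=\min\Big\{\frac q\eta,\ \frac{\sqrt{qd}}{\eta},\ \frac{d\log q}{\eta^2},\ \frac{d^{3/2}\sqrt{\log q}}{\eta},\ \frac{d^2}{\eta}\Big\}.$$
In particular, sparse regression costs and all pairwise distances between columns can be maintained in space nearly linear in $d$. For $d^2\le q\le 2^d$ we also give a differentially private algorithm whose space and additive error are both optimal up to a factor $W^{o(1)}$.

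## 1 Introduction

Many statistics of a data matrix $A$ have the form $\|Ax\|^2$. Examples are the risk of a portfolio, the loss of a linear model, and the squared distance between two time series. When no data expires, a Johnson–Lindenstrauss sketch answers any $q$ such *directional variance queries* with $O(d\log q/\eta^2)$ numbers. It need not know the queries beforehand, and it can be made private [BBDS12].

Less is known when only the last $W$ rows count. One can keep a counter for each known query, in space $\widetilde O(q/\eta)$ [DGIM02]. One can also keep a spectral approximation, in space $\widetilde O(d^2/\eta^2)$ [BDM+20]. Both are quadratic in $d$ already for pairwise distances.

Upadhyay and Upadhyay [UU20, Theorem 5] state that any $q$ queries can be answered privately with additive error $O(\log q\log d/\epsilon)$. They run their spectral histogram with rank parameter $O(\log q)$, for which their space bound is $O(d\eta^{-2}\log^2q\log W)$ words. We determine how much of this is attainable.

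1. No algorithm of that size handles queries revealed at the end (Theorem 2).
2. For announced queries, we give matching upper and lower bounds for every $q$ (Theorem 1).
3. For all $k$-sparse queries at once, the space is $\widetilde\Theta(\min\{kd/\eta^2,\ d^{3/2}\sqrt k/\eta\})$ (Corollary 1).
4. For $q\ge d^2$, privacy costs at most a factor $W^{o(1)}$ in space (Theorem 3). It also forces an additive error larger than the one stated in [UU20] when $\eta\epsilon$ is small (Theorem 4).

| Queries | Earlier upper bound | This paper |
|---|---|---|
| One, unannounced | $\widetilde O(d^2/\eta^2)$ | $\Omega((d^2+d^{3/2}/\eta)\log W)$ |
| $q$, announced | $\widetilde O(\min\{q/\eta,\ d^2/\eta^2\})$ | $\widetilde\Theta(F)$ |
| All $k$-sparse | $\widetilde O(d^2/\eta^2)$ | $\widetilde\Theta(\min\{kd/\eta^2,\ d^{3/2}\sqrt k/\eta\})$ |

*Table 1: Space in bits. The earlier bounds are shown for $\eta\ge 1/d$.*

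### 1.1 Variance queries under the sliding window model

Rows $a_1,a_2,\ldots\in\mathbb R^d$ arrive one at a time. Their entries are multiples of $1/W$ in $[-W,W]$. The algorithm is not told when the stream will stop. For a unit vector $x$, write $v(x)=\|A_Wx\|^2$. An answer is *$(\eta,\zeta)$-accurate* if it is within $\eta v(x)+\zeta$ of $v(x)$.

**Definition 1.** For *announced* queries, a set $Q$ of at most $q$ unit vectors is built into the algorithm. With probability $2/3$, all answers on $Q$ must be accurate. An *unannounced* query is supplied after the stream stops. It may depend on the stream but not on the algorithm's coins, and its answer must be accurate with probability $2/3$.

*Space* is the number of bits carried from one update to the next. We do not count running time or the scratch memory of an update, but see Remark 1. The lower bounds allow free access to a random string.

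As in [UU20], two streams are *neighbors* if they differ in one row, by a vector of norm at most $1$. An algorithm is $(\epsilon,\delta)$-private if the laws $\mathcal P,\mathcal P'$ of its whole output sequence on neighbors satisfy $\mathcal P(E)\le e^\epsilon\mathcal P'(E)+\delta$ for all events $E$.

Throughout, $d,q\ge32$, $\eta\le1/1500$ and $W\ge(d/\eta)^2$. Tildes hide factors polylogarithmic in $W$, and $\log$ has base $2$.

### 1.2 Our results and techniques

**Theorem 1 (Announced queries).** For every $Q$, there is a deterministic algorithm with space $\widetilde O(F(d,q,\eta))$ that is $(\eta,1/W)$-accurate at all times. For some $Q$, every randomized $(\eta,W)$-accurate algorithm needs space $\Omega(F(d,q,\eta))$.

The formula has a simple reading. One matrix can be stored at accuracy $\gamma$ with $S(\gamma)=\min\{q,\ d\log q/\gamma^2,\ d^2\}$ numbers. A window at accuracy $\eta$ can hold about $\gamma/\eta$ such matrices. Up to logarithms, $F=\max_{\eta\le\gamma\le1}(\gamma/\eta)S(\gamma)$.

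For the upper bound, consider the covariance matrices of all suffixes of the stream. They form a chain in the Loewner order, and a spectral histogram stores members of this chain. We instead let an online learner predict the answers along the chain, and we store its mistakes. The learner moves from the longest suffix to the shortest. In this direction the movement of the target adds only $O(d\log W)$ to a log-determinant potential. Each mistake costs the name of a query, rather than a vector in $\mathbb R^d$.

Without the announcement, a query can be chosen orthogonal to all rows of the window except the oldest. This exposes the rows one by one.

**Theorem 2 (One unannounced query).** Every $(\eta,W)$-accurate algorithm for one unannounced query needs space $\Omega((d^2+d^{3/2}/\eta)\log W)$.

For privacy, we compress only tables computed from noisy sketches. Every data-dependent choice is then post-processing.

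**Theorem 3 (Private continual release).** Let $q\ge d^2$ and $\epsilon,\delta\in(0,1)$. For every announced $Q$, there is an $(\epsilon,\delta)$-private algorithm with space $2^{O(\sqrt{\log W})}F(d,q,\eta)$ that answers all of $Q$ after every update. At each time, with probability $1-1/W$, all answers are $(\eta,\zeta)$-accurate for
$$\zeta=2^{O(\sqrt{\log W})}\,\frac{\log(q/\delta)\log(2/\delta)}{\eta\epsilon^2}.$$

**Theorem 4 (Additive error).** Let $\sqrt d/(\eta W)\le\epsilon\le1/20$ and $\delta\le\epsilon/10$. For some announced $Q$, every $(\epsilon,\delta)$-private, $(\eta,\zeta)$-accurate algorithm has $\zeta=\Omega(\min\{\log q,d\}/(\eta\epsilon^2))$.

In this range, with $d^2\le q\le2^d$ and $\delta\ge W^{-O(1)}$, both bounds of Theorem 3 are therefore optimal up to $2^{O(\sqrt{\log W})}$.

## 2 Notation and Preliminaries

We write $M\preceq M'$ if $M'-M$ is positive semidefinite. If two unit vectors are at distance at most $W^{-6}$, their variances differ by at most $2dW^{-3}\le W^{-2}$. By rounding $Q$ to a net of the sphere, we may therefore assume $\log q=O(d\log W)$ in all upper bounds.

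**Definition 2.** Fix $0<\lambda\le1\le\Lambda$. A *chain* of length $n$ is a sequence of symmetric matrices
$$\lambda I\preceq M_1\preceq\cdots\preceq M_n\preceq n\Lambda I.$$
Its *profile* is the table $f(j,x)=x^\top M_jx$ on $[n]\times Q$. Let $\mathcal C_n$ be the set of profiles. For positive tables, let $\rho(f,g)=\max_{j,x}|\ln f(j,x)-\ln g(j,x)|$.

Put $\kappa=n\Lambda/\lambda$, and let $\theta\le1/10$ be an accuracy parameter. We always have $\kappa,1/\theta\le W^{O(1)}$. An *$\alpha$-code* assigns to each $f\in\mathcal C_n$ a string from which a fixed decoder computes a table within distance $\alpha$ of $f$. Standard tools are listed in Appendix B.

## 3 Compressing a Loewner chain

**Proposition 1.** There is a set $\mathcal N_n\subseteq\mathcal C_n$ with $\log|\mathcal N_n|=\widetilde O(F(d,q,\theta))$ such that every profile is within distance $\theta$ of $\mathcal N_n$.

The proof combines three codes. The first two use the potential
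$$\Psi(M,P)=\operatorname{tr}(MP)-\ln\det(MP)-d\ \ge0\qquad(M,P\succ0).$$
Changing the first argument gives
$$\Psi(M',P)-\Psi(M,P)=\ln\frac{\det M}{\det M'}-\operatorname{tr}((M-M')P).\tag1$$

**Lemma 1 (One correction).** Let $y\neq0$, $v=y^\top My$ and $\hat v=y^\top P^{-1}y$. Suppose $|v/\hat v-1|\ge2\alpha$, where $0<\alpha\le1/4$. Let $w=\pm2^k$, $k\in\mathbb Z$, have the sign of $\hat v-v$ and satisfy $\alpha/2<|w|\hat v\le\alpha$. Then $P'=P+wyy^\top$ is positive definite, and $\Psi(M,P')\le\Psi(M,P)-\alpha^2/2$.

*Proof.* Put $u=w\hat v$. The matrix $P^{-1/2}P'P^{-1/2}$ has one eigenvalue $1+u>0$, and its other eigenvalues are $1$. So the potential changes by
$$uv/\hat v-\ln(1+u)\le u(v/\hat v-1)+u^2\le-\alpha|u|.\qquad\square$$

We call this update an *$\alpha$-correction along $y$*. If $\Psi\le B$, every eigenvalue $\mu$ of $MP$ has $|\ln\mu|\le B+1$, so $|\ln(v/\hat v)|\le B+1$. Below, $B=O(d\log W)$ and $\|y\|\in[1/2,2]$. Hence the sign and exponent of $w$ take $O(\log W)$ bits.

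> **Algorithm 1: Encode$(g,\theta)$**
>
> 1. Set $P=I/(n\Lambda)$.
> 2. For $j=n,\ldots,1$, while some $x\in Q$ has $|\ln(g(j,x)/x^\top P^{-1}x)|>4\theta$:
>    - Make a $\theta$-correction along $x$, giving $w$ the sign of $x^\top P^{-1}x-g(j,x)$.
>    - Record $(j,x,w)$.
>
> The decoder returns $x^\top P_j^{-1}x$, where $P_j$ includes the corrections labelled $j$ or higher.

**Lemma 2.** If $f\in\mathcal C_n$ and $\rho(f,g)\le\theta$, Algorithm 1 makes at most $4d\ln\kappa/\theta^2$ corrections. The decoded table is within $5\theta$ of $f$. In particular, there is a $5\theta$-code of length $\widetilde O(d\log q/\theta^2)$.

*Proof.* Follow $\Psi(M_j,P)$ for a chain with profile $f$. It starts at no more than $d\ln\kappa$. By (1), moving from $M_j$ to $M_{j-1}$ adds at most $\ln(\det M_j/\det M_{j-1})$. These terms sum to at most $d\ln\kappa$.

Whenever a correction is made, $\ln(f(j,x)/\hat v)$ has the same sign as $\ln(g(j,x)/\hat v)$ and absolute value above $3\theta$. Since $1-e^{-3\theta}\ge2\theta$, Lemma 1 shows that the potential drops by at least $\theta^2/2$. This bounds the number of corrections. The decoded table is within $4\theta$ of $g$, and each record takes $O(\log(qW))$ bits. $\square$

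This proof discards the trace term in (1). If $P^{-1}$ is a coarse approximation of $M$ in every direction, that term cancels most of the determinant term.

**Lemma 3.** For $\theta\le\gamma\le1/4$, there is a $3\theta$-code of length $\widetilde O(d^2/\gamma+\gamma d\log q/\theta^2)$.

*Proof.* Record a symmetric rounding $P\succ0$ of $M_n^{-1}$, with $O(\log W)$ bits per entry, such that $\Psi(M_n,P)\le\gamma$. Move a matrix $M$ down the chain along line segments. Use finitely many steps $M\to M'$, each with $(1-\gamma)M\preceq M'\preceq M$. At the start and after every step, apply the following rules until neither applies.

- *Fine.* If some $x\in Q$ has $|v/\hat v-1|\ge2\theta$, make a $\theta$-correction along $x$.
- *Coarse.* If $N=(1-3\gamma)P^{-1}-M$ has a unit eigenvector $y_0$ with positive eigenvalue, round it to $y$ with $\|y-y_0\|^2\le\gamma/(4\kappa)$. Make a $\gamma$-correction along $y$.

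We check that Lemma 1 applies to the coarse rule. Let $e$ be the component of $y$ orthogonal to $y_0$. Since $N\succeq-n\Lambda I$ and $\|y\|\ge1/2$,
$$(1-3\gamma)\hat v-v=y^\top Ny\ge e^\top Ne\ge-\gamma\lambda/4\ge-\gamma v.$$
Thus $v/\hat v\le(1-3\gamma)/(1-\gamma)\le1-2\gamma$.

Before each step we have $N\preceq0$, that is, $P\succeq(1-3\gamma)M^{-1}$. Let $E=I-M^{-1/2}M'M^{-1/2}$, so that $0\preceq E\preceq\gamma I$. Then
$$\ell:=\ln\frac{\det M}{\det M'}\le\frac{\operatorname{tr}E}{1-\gamma},\qquad\operatorname{tr}((M-M')P)\ge(1-3\gamma)\operatorname{tr}E\ge(1-4\gamma)\ell.$$
By (1), the step adds at most $4\gamma\ell$ to the potential. The corrections therefore remove at most $\gamma+4\gamma d\ln\kappa$ in total.

Hence there are $\widetilde O(d/\gamma)$ coarse corrections, of $\widetilde O(d)$ bits each. There are $\widetilde O(\gamma d/\theta^2)$ fine corrections, of $O(\log(qW))$ bits each. Label by $j$ the corrections made on the way to $M_j$ or at $M_j$, and decode as before. The fine rule gives distance at most $3\theta$. $\square$

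When $q<d^2$, it is cheaper to supply the coarse information query by query.

**Lemma 4.** For $\theta\le\gamma\le1/4$, there is a $10\theta$-code of length $\widetilde O(q/\gamma+\gamma d\log q/\theta^2)$.

*Proof.* Let $\bar f$ be $f$ rounded up to a power of two. Put $\Delta_1=M_1$ and $\Delta_i=M_i-M_{i-1}$ for $i>1$. The code has three parts.

*Preconditioners.* Start with $D=I/(n\Lambda)$. For $j=n,\ldots,1$, while some $x\in Q$ has $x^\top D^{-1}x>\bar f(j,x)$, add $xx^\top/\bar f(j,x)$ to $D$ and record $(j,x,\bar f(j,x))$. Let $D_j$ be the matrix at the end of round $j$.

Each addition at least doubles $\det D$. After $m$ additions we thus have $2^m\le(1+m\kappa)^d$, so $m=O(d\log W)$. Define the block diagonal matrix $Z=\bigoplus_iD_i^{1/2}\Delta_iD_i^{1/2}$. A record $(j,x)$ contributes $f(j,x)/\bar f(j,x)\le1$ to its trace. Hence $\tau:=\operatorname{tr}Z\le d+m$.

*Checkpoints.* For each $x$, make $1$ a checkpoint. After a checkpoint $c$, the next is the first $j$ with $f(j,x)>(1+\gamma)f(c,x)$. For each checkpoint, record $c$, $\bar f(c,x)$, and $f(c,x)$ to relative error $\theta$. This takes $\widetilde O(q/\gamma)$ bits.

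*Increments.* Given $(j,x)$, let $c\le j$ be the last checkpoint of $x$, and set
$$T_{j,x}=\bigoplus_i\mathbf 1[c<i\le j]\ \frac{D_i^{-1/2}xx^\top D_i^{-1/2}}{2\bar f(c,x)}.$$
The decoder knows this matrix. For $c<i\le j$ we have $x^\top D_i^{-1}x\le\bar f(i,x)\le2\bar f(c,x)$, so $0\preceq T_{j,x}\preceq I$. Also,
$$\operatorname{tr}(ZT_{j,x})=\frac{f(j,x)-f(c,x)}{2\bar f(c,x)}\in[0,\gamma].$$

Start with $H=-\ln(nd)I$. For $T=T_{j,x}$, write $v=\operatorname{tr}(ZT)$ and $\hat v=\operatorname{tr}(e^HT)$. While some $T$ has error $\xi=|\hat v-v|>\theta$, add $uT$ to $H$, where $u=\pm\theta/(4\gamma)$ has the sign of $v-\hat v$. Record $(j,x)$ and the sign.

Consider $\Phi=\operatorname{tr}e^H-\operatorname{tr}(ZH)$. By Golden–Thompson and $e^{uT}\preceq I+(u+u^2)T$, an update changes $\Phi$ by at most
$$u(\hat v-v)+u^2\hat v\le-|u|\xi+u^2(\gamma+\xi)\le-|u|\xi/2\le-\frac{\theta^2}{8\gamma}.$$
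Initially $\Phi=1+\tau\ln(nd)$. With $h=\lambda_{\max}(H)$, we always have $\Phi\ge e^h-\tau h\ge\tau-\tau\ln\tau$. So there are $\widetilde O(\gamma d/\theta^2)$ updates.

Using the final $H$, the decoder adds $2\bar f(c,x)\operatorname{tr}(e^HT_{j,x})$ to the recorded value of $f(c,x)$. The error is at most $5\theta f(j,x)$, which gives distance at most $10\theta$. $\square$

*Proof of Proposition 1.* It suffices to give a $10\theta$-code of length $\widetilde O(F(d,q,\theta))$. Indeed, apply it with $\theta/20$, and keep one profile for each string that occurs.

If $q<d$, then $F=q/\theta$, and the checkpoints of Lemma 4 with $\gamma=\theta$ suffice on their own.

Otherwise put $p=\min\{q,d^2\}$, and note that $d\log q=\widetilde O(p)$. Lemma 2 gives the third term of $F$. We claim that length $\widetilde O(\sqrt{pd\log q}/\theta)$ is also attainable. Set $\gamma=\theta\max\{1,\sqrt{p/(d\log q)}\}$. If $\gamma\le1/4$, use the better of Lemmas 3 and 4. If $\gamma>1/4$, Lemma 2 is already short enough.

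Finally, $p\log q\le q\log(d^2)$ and $\log q=\widetilde O(d)$. So, up to polylogarithmic factors, this length is at most each of the other four terms of $F$. $\square$

## 4 Applications

### 4.1 A deterministic sliding window algorithm

For $f\in\mathcal C_n$ and $g\in\mathcal C_{n'}$, let $(f*g)(j,x)$ equal $f(j,x)$ for $j\le n$ and $f(n,x)+g(j-n,x)$ for $j>n$. This is the profile of the chain $M_1,\ldots,M_n,M_n+M_1',\ldots,M_n+M'_{n'}$. Thus $f*g\in\mathcal C_{n+n'}$. Moreover,
$$\rho(f*g,f'*g')\le\max\{\rho(f,f'),\rho(g,g')\}.\tag2$$

*Proof of the upper bound in Theorem 1.* Take $\lambda=W^{-3}$, $\Lambda=W^3$, $h=\lfloor\log W\rfloor$ and $\theta=\eta/(2h+2)$. In the true profile of a block of rows, $M_j$ is the sum of $a^\top a+\lambda I$ over its last $j$ rows. Regard the stream as preceded by zero rows.

Each new row forms a block of length $1$, stored as the nearest point of $\mathcal N_1$. Whenever two blocks have the same length $n<2^h$, merge them. If $f$ represents the newer block and $g$ the older one, store the point of $\mathcal N_{2n}$ nearest to $f*g$. Keep only the two newest blocks of length $2^h$.

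Since the net points are themselves profiles, $f*g$ lies in $\mathcal C_{2n}$, and a merge adds at most $\theta$ to the error. By (2), the concatenation of all stored blocks is within $(h+1)\theta=\eta/2$ of the true profile. Its entry at $(W,x)$ is therefore within a factor $e^{\pm\eta/2}$ of $v(x)+W^{-2}$. At most $h+2$ blocks are stored. $\square$

### 4.2 Sparse queries

**Corollary 1.** For $2\le k\le d$, answering all $k$-sparse unit queries simultaneously and $(\eta,1/W)$-accurately takes space $\widetilde\Theta(\min\{kd/\eta^2,\ d^{3/2}\sqrt k/\eta\})$.

*Proof.* These vectors have a $W^{-6}$-net with $\log q=O(k\log W)$. Apply the algorithm above to it. For the lower bound, use Proposition 2 below with $s=\lfloor k/2\rfloor$ and the largest admissible $m$. $\square$

The case $k=2$ covers all distances between columns. Applied to the matrix $(A\ \ b)$, the corollary estimates $\|A_Wu-b_W\|^2$ for every $(k-1)$-sparse $u$. The relative error is $\eta$ and the additive error is $(1+\|u\|^2)/W$.

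### 4.3 Private continual release

For a large constant $C$, set
$$h=\lceil\sqrt{\log W}\rceil,\qquad b=2^h,\qquad\theta=\frac\eta{36b},\qquad r=\Big\lceil\frac{C\log(qW)}{\theta^2}\Big\rceil,$$
$$\Gamma=2r(h+1)+3\ln\frac2\delta,\qquad\sigma^2=\frac{3\Gamma\ln(3/\delta)}{\epsilon^2},\qquad\nu=b(h+1)\sigma^2.$$
We obtain additive error $\eta\nu$, which has the order claimed in Theorem 3. If $\eta\nu\ge W^4$, answering zero suffices. Otherwise take $\lambda=1$ and $\Lambda=W^6$.

Cover the time axis by consecutive $b$-ary trees of height $h$. Each has between $W$ and $W^4$ leaves. For a node $J$ with rows $A_J$, let $f_J(j,x)$ be $\nu$ plus the variance of its last $j$ rows along $x$. This table is a profile.

> **Algorithm 2: when a node $J$ is completed**
>
> 1. Form $Y_J=\Phi_JA_J+\sigma G_J\in\mathbb R^{r\times d}$, with $G_J$ standard Gaussian. The entries of $\Phi_J$ are independent random signs if $r\le d$, and standard Gaussians otherwise. Put $z_J(x)=\|Y_Jx\|^2/r-\sigma^2$.
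> 2. If $J$ is a leaf, let $g_J=\nu+z_J$. Otherwise, the last $j$ rows of $J$ consist of the last $j'\ge1$ rows of a child $K$ and all later children $K'$. Let $g_J(j,x)=\hat f_K(j',x)+\sum_{K'}z_{K'}(x)$.
> 3. Let $\hat f_J$ be the point of $\mathcal N_{|J|}$ nearest to $g_J$, or a fixed point if $g_J$ is not positive.

We keep $\hat f_J$ and $z_J$ for the completed children of unfinished nodes, and for the last completed root. These at most $b(h+1)$ nodes tile an interval containing the window. To answer a query, apply the formula of step 2 to them and subtract $\nu$. Theorem 3 follows from the next three lemmas.

**Lemma 5 (Space).** The algorithm uses space $2^{O(\sqrt{\log W})}F(d,q,\eta)$.

*Proof.* If $r\le d$, an unfinished node keeps $\Phi_JA_J$ exactly, and a completed node keeps $Y_J$. If $r>d$, an unfinished node keeps $A_J^\top A_J$. On completion it draws the rows of $Y_J$ from $\mathcal N(0,A_J^\top A_J+\sigma^2I)$ and keeps $Y_J^\top Y_J$. The noisy matrices are clipped and rounded to $O(\log W)$ bits per entry.

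A node thus costs $\widetilde O(F(d,q,\theta)+d\min\{r,d\})$ bits. The second term is at most $\min\{dr,d^{3/2}\sqrt r,d^2\}$, which is $\widetilde O(F(d,q,\theta))$ because $q\ge d^2$. There are $O(bh)$ nodes, and $F(d,q,\theta)\le(36b)^2F(d,q,\eta)$. $\square$

**Lemma 6 (Accuracy).** At each time, with probability $1-1/W$, all answers are $(\eta,\eta\nu)$-accurate.

*Proof.* Apply Fact 4 and a union bound over $Q$ and the nodes of the last two trees. With probability $1-1/W$, even after rounding,
$$|z_J(x)-\|A_Jx\|^2|\le\theta(\|A_Jx\|^2+\sigma^2).$$
Suppose $\rho(\hat f_K,f_K)\le\alpha\le1/2$, and let $t$ be the true value of an expression in step 2. It has at most $\nu/\sigma^2$ terms $z_{K'}$, so their total error is at most $\theta t$. The estimate lies between $(e^{-\alpha}-\theta)t$ and $(e^\alpha+\theta)t$. Its logarithmic error is therefore at most $\alpha+4\theta$.

Step 3 gives $\rho(\hat f_J,f_J)\le2\rho(g_J,f_J)+\theta$. So the error at height $i$ satisfies $\alpha_i\le2\alpha_{i-1}+9\theta$, with $\alpha_{-1}=0$. Hence $\alpha_i\le9\theta(2^{i+1}-1)$. The final estimate of $v(x)+\nu$ has logarithmic error at most $\alpha_h+4\theta\le\eta/2$. $\square$

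**Lemma 7 (Privacy).** The output sequence is $(\epsilon,\delta)$-private.

*Proof.* It is a function of the matrices $Y_J$. Suppose two neighbors differ at time $t$, and condition on all the $\Phi_J$. The squared distance between the means is at most the total squared norm of the $h+1$ columns that multiply row $t$. By Fact 4, this is at most $\Gamma$ with probability $1-\delta/2$. On that event, Fact 3 gives $(\epsilon,\delta/2)$-privacy. $\square$

**Remark 1 (Scratch memory).** The bound $2^{O(\sqrt{\log W})}d\log q/\eta^2$ needs no search over a net. Use random signs in step 1 and Algorithm 1 in step 3. Lemma 2 gives $\alpha_i\le5(\alpha_{i-1}+4\theta)$, so $\theta=\Theta(\eta/5^h)$ suffices. The entries of $P$ can be recomputed from the records, and $x^\top P^{-1}x$ is a ratio of determinants. Determinants are computable in polylogarithmic space [Ber84]. So, given read-only access to queries with $O(\log W)$-bit rational entries, this bound covers scratch memory too.

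## 5 Lower bounds

### 5.1 Announced queries

Let $i$ be a coordinate and $S$ a set of $s$ other coordinates. Let $Q(i,S)$ consist of the $2^s$ unit vectors
$$x_z=\frac1{\sqrt2}\Big(e_i+\frac1{\sqrt s}\sum_{c\in S}z_ce_c\Big),\qquad z\in\{\pm1\}^S.$$

**Lemma 8.** Suppose $M$ is symmetric and $M_{ic}=\beta\xi_c$ for $c\in S$, with $\beta>0$ known and $\xi\in\{\pm1\}^S$. Estimates of $x^\top Mx$ on $Q(i,S)$ with error at most $\beta\sqrt s/8$ determine $\xi$ up to $s/8$ wrong signs.

*Proof.* We have $x_z^\top Mx_z-x_{-z}^\top Mx_{-z}=2\beta\langle\xi,z\rangle/\sqrt s$. So each $\langle\xi,z\rangle$ is known within $s/8$. The $z$ with the largest estimate has $\langle\xi,z\rangle\ge3s/4$. $\square$

**Proposition 2.** Let $s$ divide $m$, where $m\le\min\{d/2,\ s/(1500\eta)^2\}$. There is a set of at most $dm2^{s-1}$ queries, each $(s+1)$-sparse, for which $(\eta,W)$-accuracy requires space $\Omega(\eta^{-1}d\sqrt{ms}\log W)$.

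*Proof.* Put $t=\lfloor d/(2m)\rfloor$, $\mu=\lceil\sqrt m\rceil$, $K=\lfloor\sqrt{s/m}/(1500\eta)\rfloor\ge1$ and $L=\lfloor\frac18\log W\rfloor$.

*The stream.* A *layer* of weight $w$ is a block diagonal matrix with $t$ blocks $w\,(\mu I_m\ \ X)$, padded with zero columns. Each $X$ is drawn independently and uniformly from the $m\times m$ sign matrices of operator norm at most $8\sqrt m$. A layer has squared operator norm at most $68mw^2$. It contains $N=tm^2\ge dm/4\ge8$ signs. By Fact 5, their entropy is at least $0.95N$.

For $\ell=L,\ldots,1$, stream $K$ layers of weight $2^{\ell+1}\lceil\sqrt W\rceil$. All entries are integers of size at most $4W^{7/8}\le W$. There are at most $(d/\eta)\log W\le W$ rows.

*The queries.* In each block, split the last $m$ coordinates into sets $S$ of size $s$. Include $Q(i,S)$ for each such $S$ and each of the first $m$ coordinates $i$.

*Decoding.* Suppose we know the memory state, the coins, and all layers after the $k$-th. Append zero rows until the window begins at layer $k$, and let $w$ be its weight. Every variance is then at most $\frac43\cdot68mKw^2\le91mKw^2$. Since $W\le w^2/16$, accurate answers have error at most
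$$91\eta mKw^2+W\le w^2\sqrt{ms}/8.$$
Subtract the later layers and apply Lemma 8 with $\beta=w^2\mu$. With probability $2/3$, this recovers layer $k$ with at most $N/8$ wrong signs.

*Counting.* A Hamming ball of radius $N/8$ has at most $2^{0.55N}$ points. The conditional entropy of layer $k$ is therefore at most
$$1+\tfrac23(0.55N)+\tfrac13N=1+0.7N.$$
So, given the coins and the later layers, the state has mutual information at least $N/4-1\ge N/8$ with layer $k$. By the chain rule, its entropy is at least $LKN/8$. $\square$

*Proof of the lower bound in Theorem 1.* Apply Proposition 2 in one of three ways. Each uses at most $q$ queries.

- If $q\le d$, use only $q$ coordinates and take $m=s=1$. The bound is $\Omega(q/\eta)$.
- If $d<q\le d^4$, take $s=1$ and $m=\lfloor\min\{d/2,\ q/d,\ (1500\eta)^{-2}\}\rfloor$. The bound is $\Omega(\min\{d^{3/2}/\eta,\ \sqrt{qd}/\eta,\ d/\eta^2\}\log W)$, and $\log q\le2\log W$.
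- If $q>d^4$, take $s=\lfloor\frac12\min\{\log q,d\}\rfloor$ and the largest admissible $m$. The bound is $\Omega(\min\{d^{3/2}\sqrt s/\eta,\ ds/\eta^2\})$.

In each case the bound is $\Omega(F)$. $\square$

### 5.2 One unannounced query

*Proof of Theorem 2.* We give two reductions from augmented indexing (Fact 2). Let $m=\lfloor d/2\rfloor$.

For the first term, put $B=\lfloor\frac1{24}\log W\rfloor$, $R=4^B$ and $w=\lfloor W/R\rfloor$. Alice has bits $\xi_{ibc}$, with $i,c\in[m]$ and $0\le b<B$, in lexicographic order. She sets $X_{ic}=\sum_b4^b\xi_{ibc}$, streams the rows of $w\,(I_m\ \ X)$, and sends the state.

Bob wants $\xi_{ibc}$. He appends zero rows until the window begins at row $i$. He then queries $y/\|y\|$, where $y=(u,e_c)$ and
$$u_j=0\ \ (j<i),\qquad u_i=-\sum_{b'>b}4^{b'}\xi_{ib'c},\qquad u_j=-X_{jc}\ \ (j>i).$$
Every row after the $i$-th is orthogonal to $y$. Row $i$ has inner product $w\sum_{b'\le b}4^{b'}\xi_{ib'c}$ with it. Put
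$$V=\frac{w^216^b}{\|y\|^2}\ge\frac{W^2}{4dR^4}\ge100W.$$
The variance is at least $V$ if the bit is $1$, and at most $V/9$ if it is $0$. An accurate answer reveals the bit, so the state has $\Omega(m^2B)=\Omega(d^2\log W)$ bits.

The second term matters only if $\eta\le1/(1500\sqrt d)$. In that case use the stream of Proposition 2 with $s=1$ and arbitrary sign matrices. Let $x$ be the normalized sum of the $i$-th and $(m+c)$-th basis vectors. A layer of weight $w$ contributes
$$w^2\big((\mu^2+m)/2+\mu X_{ic}\big)\le5mw^2$$
to $v(x)$. As before, when the window begins at that layer, the error is at most $w^2\sqrt m/8$. Bob subtracts the later layers and reads $X_{ic}$. This gives $\Omega(LKm^2)=\Omega(\eta^{-1}d^{3/2}\log W)$. $\square$

### 5.3 Additive error

*Proof of Theorem 4.* Put $s=\min\{\lfloor\log q\rfloor,d-1\}$, $k=\lfloor1/(20\epsilon)\rfloor$ and $\mu=\lfloor k\sqrt s/(32\eta)\rfloor$. Stream the single row $(\mu,k\xi,0,\ldots,0)$, with $\xi$ uniform in $\{\pm1\}^s$. Use the queries $Q(1,\{2,\ldots,s+1\})$.

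Every variance is at most $2\mu^2$, so the relative error contributes at most $\mu k\sqrt s/16$. Suppose $\zeta\le\mu k\sqrt s/16$ as well. Then Lemma 8 recovers an expected fraction at least $\frac23\cdot\frac78>0.58$ of the signs.

However, flipping one sign takes $2k$ steps between neighbors. By group privacy, it changes the output law by at most $e^{0.1}-1+0.01e^{0.1}<0.12$ in total variation. So no sign can be guessed with probability above $0.56$, a contradiction. Hence $\zeta>\mu k\sqrt s/16=\Omega(s/(\eta\epsilon^2))$. $\square$

## 6 The overall picture and open questions

Without expiry, one sketch nearly linear in $d$ answers polynomially many queries at constant accuracy, whether or not they are announced. Over a window, the announcement makes the difference between $\widetilde\Theta(d)$ and $\widetilde\Theta(d^2)$. When $Q$ is a net of the whole sphere, $F=d^2/\eta$, which agrees up to logarithms with Conjecture 1 of [UU20].

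Three questions remain open.

1. For one unannounced query, the space lies between $\Omega(d^2+d^{3/2}/\eta)$ and $\widetilde O(d^2/\eta)$. What is the correct dependence on $\eta$?
2. Can the factor $2^{O(\sqrt{\log W})}$ in Theorem 3 be made polylogarithmic?
3. Our encoders scan $Q$. Which structured query sets allow fast updates?

## Appendix A: Related Work

**Sliding windows.** The closest algorithms are those of Braverman et al. [BDM+20] and Upadhyay and Upadhyay [UU20]. The view of suffix covariances as a Loewner chain is theirs. The former also apply merge-and-reduce [BS80] to summaries that are correct on every suffix, as we do in Section 4.1. Yin et al. [YWL+24] give optimal deterministic bounds for additive error $\eta\|A_W\|_F^2$, which does not imply relative error. We know of no earlier valid relative-error bound below $d^2$ for a general set of $d^2$ queries.

**Static sketches.** Andoni et al. [ACK+16] show that one query to a fixed positive semidefinite matrix costs about $d/\eta^2$ bits, while all queries cost about $d^2$. Alon and Klartag [AK17] treat pairwise inner products. Mai et al. [MMM+23] give optimal oblivious sketches for sparse regression and show that row sampling cannot exploit sparsity.

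**Borrowed tools.** Describing a matrix by a learner's mistakes appears in [Aar05]. The corrections in Lemma 1 are the LogDet updates of metric learning [DKJ+07], and mistake bounds against moving targets are studied in [HW01]. Lemma 4 uses matrix exponentiated gradient [TRW05] and determinant doubling as in [WY22]. Algorithm 2 combines noisy Johnson–Lindenstrauss sketches [BBDS12] with the tree mechanism [DNPR10, CSS11]. The lower bounds use geometric levels [DGIM02], bipartite blocks [ACK+16], scaled augmented indexing [CW09], and reconstruction [DN03].

## Appendix B: Auxiliary facts

**Fact 1 (Golden–Thompson).** For symmetric $A,B$, we have $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

**Fact 2 (Augmented indexing [MNSW98]).** Alice holds $N$ bits. Bob holds an index and all bits after it. If one message from Alice lets Bob output the indexed bit with probability $2/3$, it has $\Omega(N)$ bits, even with shared coins.

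**Fact 3 ([DR14]).** For $\epsilon<1$, adding independent Gaussian noise of variance greater than $2\ln(1.25/\delta)\Delta^2/\epsilon^2$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $(\epsilon,\delta)$-private. Privacy survives post-processing. Inputs $k$ neighbor steps apart satisfy the guarantee with parameters $(k\epsilon,ke^{k\epsilon}\delta)$.

**Fact 4 ([Ver18, LM00]).** Let $Z_1,\ldots,Z_r$ be independent, with $\mathbb EZ_i^2=1$ and $\mathbb Ee^{tZ_i}\le e^{t^2/2}$ for all $t$. For $\theta\le1$ and an absolute constant $c>0$,
$$\Pr\Big[\Big|\frac1r\sum_iZ_i^2-1\Big|>\theta\Big]\le2e^{-cr\theta^2}.$$
Also, $\Pr[\chi_k^2>2k+3t]\le e^{-t}$.

**Fact 5.** At least $97\%$ of $m\times m$ sign matrices have operator norm at most $8\sqrt m$.

*Proof.* The sphere has a $1/4$-net of size at most $9^m$, and $\|X\|\le2\max u^\top Xu'$ over pairs of net points. By Hoeffding's inequality, the maximum exceeds $4\sqrt m$ with probability at most $81^me^{-8m}<0.03$. $\square$
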